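# Non-local Allen-Cahn systems: Cycling and an exponential lower bound for the primal-dual active set method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blank, Garcke, Sarbu and Styles proved local convergence of a primal-dual active set method for implicit time steps of the volume constrained Allen-Cahn variational inequality. They left open whether the iteration numbers are mesh independent. We study the worst case for $N\ge3$ phases, the standard multi-obstacle potential and uniform meshes of a $d$-dimensional cube. The method is started from the zero set of the old time level. This time level lies within $O(\tau)$ of a state with flat, resolved and sufficiently separated interfaces of width about $\pi\varepsilon$.

For every time step $\tau$ up to half the convexity threshold we construct such data on which the method cycles. For every fixed ratio $\tau/h^2$ and every sufficiently fine mesh we construct such data on which it terminates, in exact arithmetic, only after more than $2^{c\varepsilon h^{-d}}$ iterations. For fixed $\varepsilon$ and $N$ this is optimal up to the constant in the exponent. The data depend on the mesh and the time step.

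**Key words:** Allen-Cahn systems, non-local constraints, primal-dual active set method, mesh dependence, cycling, lower bounds.

**AMS subject classification.** 35K55, 65K15, 65M60, 90C33, 90C60

## 1 Introduction

Vector-valued versions of the model of Allen and Cahn [1] describe the motion of interfaces between $N$ phases in a domain $\Omega\subset\mathbb R^d$. The phase fractions form a function $\mathbf u$ with values in the Gibbs simplex $\boldsymbol G=\{\boldsymbol\xi\in\mathbb R^N\mid\boldsymbol\xi\ge\mathbf 0,\ \sum_i\xi_i=1\}$. The standard multi-obstacle potential leads to the energy
$$E(\mathbf u)=\int_\Omega\Big(\frac{\gamma\varepsilon}{2}|\nabla\mathbf u|^2-\frac{\gamma}{2\varepsilon}|\mathbf u|^2\Big)dx,\qquad\gamma,\varepsilon>0 .$$
If the volume of every phase is prescribed, the $L^2$-gradient flow of $E$ is given by
$$\varepsilon(\partial_t\mathbf u,\boldsymbol\chi-\mathbf u)+\gamma\varepsilon(\nabla\mathbf u,\nabla(\boldsymbol\chi-\mathbf u))-\tfrac\gamma\varepsilon(\mathbf u,\boldsymbol\chi-\mathbf u)\ge0\tag{1}$$
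for all $\boldsymbol G$-valued $\boldsymbol\chi\in\mathbf H^1(\Omega)$ with the prescribed volumes.

Blank, Garcke, Sarbu and Styles [3] discretize (1) by the implicit Euler method and linear finite elements. They solve each time step by a primal-dual active set (PDAS) algorithm, see also [9]. For $\tau<\varepsilon^2/\gamma$ the step is a strictly convex problem, and they prove local convergence provided the phases are connected through interfaces. They point out that an analysis of mesh independence is missing. Their test, carried out without volume constraints, shows stable iteration numbers when $\tau$ is proportional to $h^2$ and the iteration starts from the previous time level.

For complementarity problems with an M-matrix the PDAS method converges globally [8]. It can cycle for P-matrices [2] and for positive definite matrices [4], but these small examples do not come from (1). For stationary obstacle problems, Papadopoulos and Hintermüller [10] report iteration numbers which asymptotically double with each refinement, that is, which grow like $h^{-1}$. We are not aware of a published cycle or superpolynomial lower bound for the algorithm of [3]. For this algorithm the matrix is fixed by the mesh and the parameters. Only the old time level can be chosen. It must lie in the simplex, and it also determines the volumes and the starting active sets.

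We show that for $N\ge3$ neither a small time step nor the start from the old time level gives global convergence or a mesh independent worst case bound. We work on uniform meshes of a cube. The data are mesh dependent perturbations of size at most $\gamma\tau/\varepsilon^2$ of a state with flat interfaces, in which three of the phases occupy sufficiently thick layers.

- For $h\le\varepsilon/2$ and every $0<\tau\le\varepsilon^2/(2\gamma)$ the algorithm can enter a cycle of length four (Theorem 4.1).
- For $\gamma\tau=\theta h^2$ with any fixed $\theta>0$, and $h/\varepsilon$ small, it can terminate only after more than $2^{c\varepsilon h^{-d}}$ iterations, where $c=c(d,\theta)>0$ (Theorem 5.1). No terminating run takes more than $2^{N(2/h+1)^d}$ iterations.

Both constructions use the Lagrange multipliers of the volume constraints. Thin films of one phase inside another make these multipliers oscillate. The oscillation drives groups of four nodes, each of which stores one bit, and the same multipliers pass the stored bits to all other groups. Simulating a binary counter is the method behind the lower bounds for strategy and policy iteration in [7, 5], and a circuit driven by a clock is used in [6]. We borrow these general ideas.

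Section 2 contains the algorithm and the unperturbed states. In Section 3 we reduce the algorithm, for a class of data, to an iteration for two multipliers. The cycle is constructed in Section 4 and the counter in Section 5.

## 2 Finite element approximation

### 2.1 Notation

Let $\Omega=(-1,1)^d$, $d\ge1$, be divided into cubes of side $h$, and let each cube be divided into $d!$ simplices by the standard Kuhn triangulation. We write $\mathcal J$ for the set of nodes, $\chi_j$ for the nodal basis functions and $m_j=(1,\chi_j)$. Finite element functions are identified with their nodal values. We set
$$\kappa=\frac{\gamma\tau}{\varepsilon^2},\qquad\theta=\frac{\gamma\tau}{h^2},\qquad\ell=1-\kappa+2d\theta,\qquad\eta=\frac\theta\ell ,$$
and we always assume
$$N\ge3,\qquad h\le\varepsilon/2,\qquad0<\kappa\le1/2.\tag{2}$$
In particular $0<\eta<\frac12$.

Two nodes are *neighbours* if their distance is $h$. A *layer* is the set of all nodes with a given first coordinate. A union of $n$ consecutive layers has *thickness* $nh$, and it is a *slab* if it does not meet the faces $x_1=\pm1$.

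The operator
$$(Lv)_j=(1-\kappa)v_j+\frac{\gamma\tau}{m_j}(\nabla v,\nabla\chi_j)$$
couples only neighbours. It satisfies $L1=1-\kappa$ and $\|L\|_\infty\le C(d)(1+\theta)$. At interior nodes $\tilde L:=L/\ell$ has diagonal entry $1$ and entry $-\eta$ for each neighbour.

If $v$ depends only on $x_1$ and has the value $v_r$ on the $r$-th layer, then away from the faces $x_1=\pm1$
$$(Lv)_r=(1-\kappa)v_r+\theta(2v_r-v_{r-1}-v_{r+1}).\tag{3}$$
This includes the nodes on the other faces. Indeed, the translates of $\chi_j$ in the direction $x_1$ add up to a basis function of the cross section, so $m_j$ is $h$ times the integral of $\chi_j$ over the cross section through $j$.

For a slab $D$ let $\omega_D$ solve $L\omega_D=1$ on $D$ with $\omega_D=0$ elsewhere, and put $g(D)=\frac12\sum_jm_j(\omega_D)_j$.

**Lemma 2.1** *If the slab $D$ has thickness $H$, then $0<\omega_D\le2$ on $D$. The number $g(D)$ does not depend on the position of $D$, and*
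$$2^{d-2}(H-2\varepsilon)\le(1-\kappa)g(D)\le2^{d-2}H.$$

*Proof:* Let $H=nh$ and let $x\in(0,1)$ solve $(1-x)^2=x(1-\kappa)/\theta$. By (3), on the $r$-th layer of $D$,
$$(1-\kappa)\omega_D=1-\frac{x^r+x^{n+1-r}}{1+x^{n+1}}\in(0,1).$$
Since $(1-\kappa)/\theta\ge\kappa/\theta=h^2/\varepsilon^2$, we have $\sum_{r\ge1}x^r\le\sqrt x/(1-x)\le\varepsilon/h$. The weights $m_j$ of each layer of $D$ add up to $2^{d-1}h$, and the claim follows. □

### 2.2 The PDAS-algorithm

Let $\mathbf u^{old}:\mathcal J\to\boldsymbol G$ be the old time level. We multiply the Lagrange multipliers of [3] by $\tau/\varepsilon^2$. A time step then consists of the linear equations
$$Lu_i-u_i^{old}=\mu_i+\lambda_i+\Lambda,\qquad\sum_{i=1}^Nu_i=1\qquad\text{on }\mathcal J,\tag{4}$$
$$\sum_{j\in\mathcal J}m_j(u_i-u_i^{old})_j=0,\qquad\sum_{i=1}^N\lambda_i=0,\tag{5}$$
together with $u_i\ge0$, $\mu_i\ge0$ and $u_i\mu_i=0$ for $i=1,\dots,N$. Here $\lambda_i\in\mathbb R$, while $u_i,\mu_i,\Lambda$ are functions on $\mathcal J$. As $\kappa<1$, the solution $\mathbf u$ is unique. The algorithm (PDAS-I) of [3], started from the old time level, takes the following form.

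**Primal-Dual Active Set Algorithm (PDAS):**

0. Put $k=0$ and $\mathcal A_i^0=\{j\mid(u_i^{old})_j=0\}$.
1. Compute $(\mathbf u^k,\boldsymbol\mu^k,\boldsymbol\lambda^k,\Lambda^k)$ from (4), (5), with $u_i^k=0$ on $\mathcal A_i^k$ and $\mu_i^k=0$ on $\mathcal J\setminus\mathcal A_i^k$.
2. Put $\mathcal A_i^{k+1}=\{j\mid c(u_i^k)_j-(\mu_i^k)_j<0\}$.
3. Stop if no active set has changed. Otherwise increase $k$ and return to 1.

Since $u_i^k\mu_i^k=0$, the parameter $c>0$ has no influence. We call a pair $(i,j)$ *active* if $j\in\mathcal A_i^k$. By [3, Theorem 4.1], step 1 is uniquely solvable for $\kappa<1$ if every node has an inactive phase and the graph joining phases which are inactive at a common node is connected. Both conditions will hold in all iterations below.

### 2.3 Layered states

Let $R=\lceil\pi\varepsilon/h\rceil$ and $\phi_r=\sin^2(\frac{\pi r}{2R})$ for $0\le r\le R$. This is the equilibrium profile of a flat interface, with its width $\pi\varepsilon$ rounded up to a multiple of $h$.

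To define a *layered state* $\bar{\mathbf u}$, divide the layers into consecutive groups: the bulk of phase $1$, an interface $\Gamma_1$, the bulk of phase $2$, and so on up to the bulk of phase $N$. The bulk of phase $i$ has at least two layers, and there $\bar{\mathbf u}$ is the unit vector $\mathbf e_i$. The interface $\Gamma_i$ has $R-1$ layers, and on the $r$-th of them $\bar{\mathbf u}=(1-\phi_r)\mathbf e_i+\phi_r\mathbf e_{i+1}$.

From $\pi\varepsilon\le Rh\le4\varepsilon$ and (3) we obtain
$$\frac{\kappa}{16\theta}\le\phi_1\le\frac\kappa{4\theta},\qquad\psi_r:=(L\phi)_r+\frac\kappa2=\phi_r+(\kappa-4\theta\phi_1)\Big(\frac12-\phi_r\Big)\quad(0<r<R).\tag{6}$$
Hence $0<\psi_r<1$, $|\psi_r-\phi_r|\le\kappa/2$ and $\sum_r(\psi_r-\phi_r)=0$.

## 3 Reduction to the Lagrange multipliers

We describe the multipliers of the first three phases by $\Pi=(\lambda_2-\lambda_1,\lambda_2-\lambda_3)$. Then $\lambda_i-\lambda_l=\nu_{il}\cdot\Pi$, where
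$$\nu_{21}=(1,0),\qquad\nu_{23}=(0,1),\qquad\nu_{31}=(1,-1),\qquad\nu_{li}=-\nu_{il}.$$
We place two kinds of objects in a layered state.

- A *film* with direction $\nu_{il}$ is a slab in the bulk of phase $l$. It will carry a small amount of phase $i$. The films $D_s$ have a common thickness $H\ge13\varepsilon$, directions $\nu_s$ and thresholds $t_s\in\mathbb R$.
- A *cell* consists of four consecutive interior nodes on a grid line in the bulk of phase $1$, numbered $0,1,2,3$. It has a threshold vector $\mathbf z=(z_0,z_1,z_2,z_3)$.

Distinct films, cells and interfaces must be disjoint, and no node of one may be a neighbour of a node of another.

The *switches* are the films, the nodes $1,2,3$ of every cell, and the node $0$ of certain cells, which we call cells *with starter*. A switch is either *on* or *off*. In a cell without starter, node $0$ is always off and $z_0$ is irrelevant. The *state* $S$ of a cell is the set of its nodes that are on.

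Let $g=g(D_s)$, $a=g(\Gamma_1)/g$ and $\rho=h^d/(\ell g)$. Lemma 2.1 gives
$$\frac{(\pi-5/2)\varepsilon}{H}\le a<\frac{\pi\varepsilon}{H-2\varepsilon}.\tag{7}$$
Put $\zeta=(\frac12,\frac12)$ and $\sigma=\zeta+\frac{1}{2(1-\eta)}\nu_{31}$. Let $B$ be the $4\times2$ matrix with rows $\sigma,\zeta,\zeta,\sigma$, and let
$$K=\begin{pmatrix}\alpha&-\eta&0&-\alpha'\\-\eta&1&-\eta&0\\0&-\eta&1&-\eta\\-\alpha'&0&-\eta&\alpha\end{pmatrix},\qquad\alpha=1+\frac{1-2\eta^2}{3(1-\eta^2)},\qquad\alpha'=\frac{\eta^3}{3(1-\eta^2)} .$$
We have $\frac{11}9<\alpha<\frac43$. By $K_S^{-1}$ we denote the inverse of the principal submatrix with index set $S$, extended by zeros. Since $K$ is an irreducible, strictly diagonally dominant M-matrix, $K^{-1}$ has positive entries. Moreover $K_S^{-1}$ has non-negative entries and a positive diagonal on $S$.

**Reduced iteration.** Let a source $F\in\mathbb R^2$ be given. Initially all switches are on. In each step we compute $X\in\mathbb R^2$, and $V\in\mathbb R^4$ for every cell, from
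$$V=K_S^{-1}(BX-\mathbf z),\tag{8}$$
$$aX+\sum_{D_s\text{ on}}(\nu_s\cdot X-t_s)\nu_s+\rho\sum_{\text{cells}}\Big(\frac23B^TV+\frac{\nu_{31}\cdot X}{1-\eta}\,\nu_{31}\Big)=F.\tag{9}$$
The *test* of the film $D_s$ is $\nu_s\cdot X-t_s$. The test of node $l$ of a cell is
$$T_l=(BX-\mathbf z)_l-\sum_{l'\ne l}K_{ll'}V_{l'},$$
which equals $K_{ll}V_l$ for $l\in S$. A switch is on in the next step if and only if its test is non-negative.

Inserting (8) into (9) gives a $2\times2$ system with a symmetric matrix $\ge a\,\mathrm{Id}$. Thus the iteration is well defined.

**Lemma 3.1** *For $M\ge1$ there is $c_1=c_1(d,\theta,M)>0$ with the following property. Assume that*

i) *there are at most ten films, and their directions add up to zero and include $(1,0)$ and $(0,1)$;*

ii) *there are at most $c_1\varepsilon h^{-d}$ cells;*

iii) *the thresholds, the source and all values $X^k,V^k$ of the reduced iteration are bounded by $M$.*

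*Then there is $\mathbf u^{old}:\mathcal J\to\boldsymbol G$ with $\|\mathbf u^{old}-\bar{\mathbf u}\|_\infty\le\kappa$ for which (PDAS) reproduces the reduced iteration. More precisely, in iteration $k$, phase $i$ on a film with direction $\nu_{il}$, and phase $2$ on a switch of a cell, are inactive if that switch is on and active if it is off. All other pairs keep their initial status and satisfy $(u_i^k-\mu_i^k)_j\ne0$.*

*Furthermore $\|\mathbf u^k-\bar{\mathbf u}\|_\infty\le\kappa$, and with $\delta=c_1\kappa$ and a fixed $\Pi^*\in\mathbb R^2$ we have*
$$\Pi^k=\Pi^*+\delta X^k,\qquad u_2^k=\bar u_2+\tfrac12\Pi_i^k\,\omega_{\Gamma_i}\quad\text{on }\Gamma_i,\ i=1,2.\tag{10}$$

*Proof:* In this proof $C$ and the constants in $O(\cdot)$ depend only on $d,\theta,M$.

*Step 1: The data.* Let $\iota$ be the indicator function of the nodes $1,2$ of a cell. The vector $\Pi^*$ and a constant $W=W(M)>0$ are fixed below. We define $\mathbf u^{old}$ as follows.

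- On $\Gamma_i$ let $\mathbf u^{old}=(1-\psi)\mathbf e_i+\psi\mathbf e_{i+1}$.
- On a film $D_s$ with direction $\nu_{il}$ let $\mathbf u^{old}=(1-f_s)\mathbf e_l+f_s\mathbf e_i$, where $2f_s=\kappa-\nu_s\cdot\Pi^*-\delta t_s$.
- On the switches of a cell let $\mathbf u^{old}=(1-f-f')\mathbf e_1+f\mathbf e_2+f'\mathbf e_3$, where $f'=0$ at the nodes $0,3$ and
$$\begin{aligned}2f+f'&=\kappa-\nu_{21}\cdot\Pi^*-\delta\mathbf z+\delta W\tilde L\iota&&\text{at all switches of the cell},\\f+2f'&=\kappa-\nu_{31}\cdot\Pi^*+2\delta W\tilde L\iota&&\text{at the nodes }1,2.\end{aligned}$$
- Elsewhere let $\mathbf u^{old}=\bar{\mathbf u}$.

Call a pair $(i,j)$ *absent* if phase $i$ does not occur at the node $j$ in this definition. This includes phase $3$ at the nodes $0,3$ of a cell. We consider active sets in which the absent pairs are active, the pairs belonging to switches correspond to some on/off pattern as in the statement, and all other pairs are inactive. For such sets step 1 of (PDAS) is uniquely solvable, because the interfaces connect all phases. We write its solution with $\Pi=\Pi^*+\delta X$.

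*Step 2: The local equations.* We eliminate $\Lambda$ by subtracting the equations (4) of two phases. On $\Gamma_i$ this gives $2L(u_{i+1}-\phi)=\lambda_{i+1}-\lambda_i$ by (6). Therefore
$$u_{i+1}=\phi+\tfrac12(\lambda_{i+1}-\lambda_i)\omega_{\Gamma_i}\quad\text{on }\Gamma_i.\tag{11}$$

On a film with direction $\nu_s=\nu_{il}$ we get $2Lu_i-\mu_i=\delta(\nu_s\cdot X-t_s)$. If the film is on, then $u_i=\frac\delta2(\nu_s\cdot X-t_s)\omega_{D_s}$. If it is off, then $\mu_i=-\delta(\nu_s\cdot X-t_s)$. In both cases $u_i-\mu_i$ has the sign of the test at every node of the film.

On a cell write $u_2=\delta v/\ell$ and $u_3=\delta(w+W\iota)/\ell$, so that $w_0=w_3=0$. Then
$$\begin{aligned}\tilde L(2v+w)-\mu_2/\delta&=\nu_{21}\cdot X-\mathbf z&&\text{at the switches},\\\tilde L(v+2w)&=\nu_{31}\cdot X&&\text{at the nodes }1,2.\end{aligned}$$
For $\hat w=v+2w$ the second line yields
$$\hat w_1=\frac{\nu_{31}\cdot X}{1-\eta}+\frac{\eta v_0+\eta^2v_3}{1-\eta^2},\qquad\hat w_2=\frac{\nu_{31}\cdot X}{1-\eta}+\frac{\eta^2v_0+\eta v_3}{1-\eta^2}.\tag{12}$$
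Put $V=\frac32v$, so that $2v+w=V+\frac12\hat w$. By (12) the first line becomes
$$KV-\mu_2/\delta=BX-\mathbf z\quad\text{at the switches}.$$
Hence (8) holds, and at each switch $u_2-\mu_2$ has the sign of the test. From (12) we also obtain
$$\Big(\sum_lv_l\Big)\nu_{21}+\Big(\sum_lw_l\Big)\nu_{31}=\frac23B^TV+\frac{\nu_{31}\cdot X}{1-\eta}\,\nu_{31}.\tag{13}$$
We fix $W$ so large that $|w|<W$ whenever $X$ and $V$ are bounded by $M$.

*Step 3: The volume constraints.* By (11), the volume passing from phase $i$ to phase $i+1$ on $\Gamma_i$ is $g(\Gamma_1)(\lambda_{i+1}-\lambda_i)$. The constraints for the phases $N,N-1,\dots,4$ thus give $\lambda_3=\dots=\lambda_N$.

A unit volume passing from phase $l$ to phase $i$, where $i,l\le3$, contributes $\nu_{il}$ to the vector formed by the volume losses of the phases $1$ and $3$. This vector has to vanish. By Step 2 and (13), it equals $\delta g$ times the left hand side of (9), plus
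$$\Phi(\Pi^*):=g(\Gamma_1)\Pi^*-|D|\sum_sf_s\nu_s+h^d\sum_{\text{switches of cells}}\Big(\big(\tfrac{\delta W}{\ell}\iota-f'\big)\nu_{31}-f\nu_{21}\Big).$$
Here $|D|=2^{d-1}H\ge\max(\varepsilon,g)$.

The map $\Phi$ is affine and does not depend on the on/off pattern. Up to a term of norm at most $Cc_1\varepsilon$, its linear part is
$$g(\Gamma_1)\,\mathrm{Id}+\tfrac12|D|\sum_s\nu_s\nu_s^T\ \ge\ \tfrac12|D|\,\mathrm{Id}.$$
Since $\sum_s\nu_s=0$, the terms $\kappa/2$ in the $f_s$ cancel, and so $|\Phi(0)|+\delta g|F|\le Cc_1\kappa|D|$. For small $c_1$ the equation $\Phi(\Pi^*)=-\delta gF$ therefore has a solution with $|\Pi^*|\le Cc_1\kappa$. With this choice (9) holds.

Up to errors $O(c_1\kappa)$ we now have $f_s=\kappa/2$, $f=f'=\kappa/3$ at the nodes $1,2$ of a cell, and $f=\kappa/2$ at its other switches. Thus $\mathbf u^{old}$ takes values in $\boldsymbol G$, satisfies $\|\mathbf u^{old}-\bar{\mathbf u}\|_\infty\le\kappa$, and vanishes exactly at the absent pairs. In particular (PDAS) starts with all switches on.

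*Step 4: The other pairs.* Suppose that $X$ and all $V$ are bounded by $M$. By Step 2, $\mathbf u-\bar{\mathbf u}$ and all differences $\lambda_i-\lambda_l$ are $O(c_1\kappa)$. By (6),$$u_l\ge\kappa/(16\theta)-Cc_1\kappa>0\quad\text{wherever }\bar u_l>0.$$
At the nodes $1,2$ of a cell, $u_3>0$ by the choice of $W$.

For an absent pair $(i,j)$ choose $l$ with $(\bar u_l)_j>0$. At the node $j$,
$$\mu_i=Lu_i-Lu_l+u_l^{old}+\lambda_l-\lambda_i=(L\bar u_i-L\bar u_l+u_l^{old})+O(c_1\kappa).$$
On an interface the bracket equals $\kappa/2$. At a bulk node next to an interface it is at least $\kappa-2\theta\phi_1\ge\kappa/2$. At any other node it equals $\kappa-(1-u_l^{old})\ge\kappa/3-Cc_1\kappa$. Hence $\mu_i>0$ for small $c_1$.

So only the pairs belonging to switches can change their status, and they do so as in the reduced iteration. The lemma follows by induction on $k$. □

## 4 Cycling for arbitrarily small time steps

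One film for each ordered pair of the first three phases suffices to produce a cycle.

**Theorem 4.1** *Assume (2), and let $\bar{\mathbf u}$ be a layered state in which the bulk of each of the phases $1,2,3$ has thickness at least $30\varepsilon$. Then there is $\mathbf u^{old}:\mathcal J\to\boldsymbol G$ with $\|\mathbf u^{old}-\bar{\mathbf u}\|_\infty\le\gamma\tau/\varepsilon^2$ such that all iterates of (PDAS) are uniquely defined and, from $k=1$ on, form a cycle of length four. The same holds for all sufficiently close data with the same zero sets.*

*Proof:* We use no cells and six films of thickness $H=h\lceil13\varepsilon/h\rceil$. Each of the three bulks has room for two of them. By (7), $0<a<\pi/11<2/7$. We take $F=(1,1)$ and the following directions and thresholds.

| | $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ | $D_6$ |
|---|---|---|---|---|---|---|
| $\nu_s$ | $(1,0)$ | $(0,1)$ | $(1,-1)$ | $(-1,1)$ | $(-1,0)$ | $(0,-1)$ |
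| $t_s$ | $-1$ | $-1$ | $\frac72$ | $\frac72$ | $\frac{14+9a}{10}$ | $\frac{26+11a}{10}$ |

Let $x=\frac7{2(3+a)}$. Then $1<x<\frac76$ and $\frac1a>\frac72$. Solving (9) and evaluating the tests gives the following run.

| $k$ | films on | $X^k$ | films on in the next step |
|---|---|---|---|
| 0 | all | $(-\frac9{10},-\frac{11}{10})$ | $D_1$ |
| 1 | $D_1$ | $(0,\frac1a)$ | $D_1,D_2,D_4$ |
| 2 | $D_1,D_2,D_4$ | $(-x,x)$ | $D_2$ |
| 3 | $D_2$ | $(\frac1a,0)$ | $D_1,D_2,D_3$ |
| 4 | $D_1,D_2,D_3$ | $(x,-x)$ | $D_1$ |

Lemma 3.1 transfers this cycle to (PDAS). No test vanishes, so $(u_i^k-\mu_i^k)_j\neq0$ for all pairs. For fixed active sets the iterate depends continuously on $\mathbf u^{old}$, which proves the last assertion. □

**Remark 4.1** *The theorem covers $d=2$, $N=3$, $\gamma=1$, $\varepsilon=\frac1{16\pi}$ and $\tau=10^{-4}$, which are parameters used in [3, Section 5], on the uniform mesh with $h=1/256$. Here $\kappa<0.26$. Three bulks of $153$ layers and two interfaces of $15$ layers fit into the $513$ available layers.*

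## 5 An exponential lower bound

In this section $\theta>0$ is fixed and the films have thickness $H=h\lceil34\varepsilon/h\rceil$. By (2) and (7),
$$\frac1{60}\le a\le\frac1{10},\qquad0<\frac{\theta}{1+2d\theta}\le\eta\le\frac{\theta}{1/2+2d\theta}<\frac12.\tag{14}$$
All constants depend only on $d$ and $\theta$. We first study films without cells, then a single cell for given $X$, and finally the coupled system.

### 5.1 A cycle which can be stopped

Let $\beta=\frac{1-2\eta/5}{3+a}\in(\frac14,\frac13)$ and $F=(a,a)$. We use ten films, whose directions add up to zero.

| | $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ | $D_6$ | $D_7$ | $D_8,D_9,D_{10}$ |
|---|---|---|---|---|---|---|---|---|
| $\nu_s$ | $(1,0)$ | $(0,1)$ | $(1,-1)$ | $(-1,1)$ | $(1,0)$ | $(1,0)$ | $(0,-1)$ | $(-1,0)$ |
| $t_s$ | $-a$ | $-a$ | $1$ | $\frac{3+a}4$ | $\beta+\frac{2(2+a)\eta}5$ | $t_6$ | $t_7$ | $1$ |

**Lemma 5.1** *Suppose that there are no cells and that $t_6,t_7>\frac32$. Then the reduced iteration makes the following transitions. The only test which vanishes is that of $D_3$ in stage $0$.*

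| stage | films on | $X$ | films with positive test |
|---|---|---|---|
| 0 | $D_2$ | $P^0=(1,0)$ | $D_1,D_2,D_5$ |
| 1 | $D_1,D_2,D_3,D_5$ | $P^1=(\beta+\frac{2\eta}5,-\beta)$ | $D_1$ |
| 2 | $D_1$ | $P^2=(0,1)$ | $D_1,D_2,D_4$ |
| 3 | $D_1,D_2,D_4$ | $P^3=(-\frac14,\frac14)$ | $D_2$ |
| 4 | $D_1,D_2,D_5$ | $P^4=(\frac{t_5}{2+a},0)$ | $D_1,D_2$ |
| 5 | $D_1,D_2$ | $P^5=(0,0)$ | $D_1,D_2$ |

*For every sufficiently small $\xi_0>0$ one can choose $t_6,t_7>\frac32$ such that, with all films on, $X=P^{in}:=P^1+(\xi_0,\xi_0)$. At this point the test of $D_1$ is positive and all others are negative.*

*Proof:* We have
$$p:=\nu_{31}\cdot P^1=1-(1+a)\beta\in(\tfrac35,1).\tag{15}$$
Using this identity, the six points are verified by insertion into (9). The signs of the tests follow from (15) and from
$$a<\tfrac14<\beta,\qquad\tfrac12<t_4<1,\qquad P^1_1<t_5<1.$$

With all films on, (9) holds at $P^1$ if and only if $t_6=p+t_4+4P_1^1+3$ and $t_7=p+t_4+\beta$. Both values exceed $\frac85$. As the directions of $D_6$ and $D_7$ are linearly independent, the last assertion follows by continuity. □

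Thus the films run through the stages $0,1,2,3$ as long as $D_3$ is switched on in stage $0$. Once this fails, they pass through stage $4$ and remain in stage $5$.

### 5.2 A cell stores one bit

We define
$$q=\frac{\eta^2}\alpha,\qquad Z=\frac12-\frac\eta5,\qquad U=\frac{(1+\eta)Z-\eta/8}{1-q-\eta^2}.$$
The numerator of $U$ equals $\frac12+\frac7{40}\eta-\frac15\eta^2$ and lies in $(0.5,0.54)$. The denominator lies in $(\frac6{11},1)$. Hence $\frac12<U<1$.

Whenever node $0$ is off we omit it from all vectors and matrices. On the nodes $1,2,3$ we take the thresholds
$$\mathbf z=BP^1+\mathbf z^\circ,\qquad\mathbf z^\circ=(-\eta U,\ (1-q)U,\ 0).\tag{16}$$

**Lemma 5.2** *Consider a cell with the thresholds (16) and with node $0$ off.*

i) *At $X=P^0$ the state changes as $\emptyset\to\{1,3\}$ and $\{1\}\to\{1,2,3\}$.*

ii) *At $X=P^1$ the state $\{1,3\}$ gives*
$$V=V^{(0)}:=(\eta U,0,0),\qquad T_1>0,\quad T_2<0,\quad T_3=0,$$
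*and the state $\{1,2,3\}$ gives*
$$V=V^{(1)}:=(0,-U,-\eta U/\alpha),\qquad T_1=0,\quad T_2<0,\quad T_3<0.$$

iii) *At $X=P^2$ we have $\emptyset\to\{1\}$, $\{1\}\to\{1,2\}$ and $\{1,3\}\to\{1\}$.*

iv) *At $X=P^3$ we have $\{1\}\to\{1\}$ and $\{1,2\}\to\emptyset$.*

v) *At $X=P^5$ we have $T_2,T_3<0$ in every state, and $T_1>0$ if node $2$ is off.*

*In i), iii) and iv) none of $T_1,T_2,T_3$ vanishes.*

*Proof:* Put $x=\zeta\cdot(X-P^1)$ and $x'=\sigma\cdot(X-P^1)=x+\frac{\nu_{31}\cdot X-p}{2(1-\eta)}$. Then
$$T_1=x+\eta U+\eta V_2,\qquad T_2=x-(1-q)U+\eta(V_1+V_3),\qquad T_3=x'+\eta V_2.$$
Here $V_1=T_1$, $V_2=T_2$, $V_3=T_3/\alpha$ for nodes which are on, and $V_l=0$ for nodes which are off. At $P^1$ we have $x=x'=0$, and ii) follows by insertion.

At $P^0$ and $P^2$ we have $x=Z>\frac25$. By (15), $x'>0$ at $P^0$, and $x'<\frac12-\frac12(1+p)<-\frac3{10}$ at $P^2$. Node $2$ is off in the states considered, so $T_1=Z+\eta U>0$ and $T_3=x'$. The definition of $U$ gives
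$$T_2=\begin{cases}\eta/8>0&\text{in the state }\{1\},\\\eta/8-\eta(Z+\eta U)<0&\text{in the state }\emptyset,\\\eta/8+\eta x'/\alpha<\eta(\frac18-\frac9{40})<0&\text{in the state }\{1,3\}\text{ at }P^2.\end{cases}$$
This proves i) and iii).

At $P^3$ and $P^5$ we have $x=-\eta/5$ and $x'<0$. Write $T_2^+=\max(T_2,0)$. In every state, $V_1\le\eta U+\eta T_2^+$ and $V_3\le\eta T_2^+/\alpha$. Therefore
$$T_2\le-(1-q-\eta^2)U+(q+\eta^2)T_2^+ .$$
This implies $T_2<0$ and then $T_3<0$. If node $2$ is off, $T_1=\eta(U-\frac15)>0$. In the state $\{1,2\}$,
$$(1-\eta^2)T_1=\eta\Big(qU-\frac{1+\eta}5\Big)<\eta\Big(\eta^2-\frac{1+\eta}5\Big)<0 .$$
This proves iv) and v). □

In stage $0$ we say that a cell *holds the bit* $0$ if its state is $\emptyset$, and the bit $1$ if its state is $\{1\}$. In stage $1$ exactly one of its tests vanishes, and we call it the *critical test*. If a small perturbation gives this test a sign, Lemma 5.2 yields the following states.

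| bit | stage 0 | stage 1 | critical test | stage 2 | stage 3 | next stage 0 |
|---|---|---|---|---|---|---|
| 0 | $\emptyset$ | $\{1,3\}$ | $T_3<0$ | $\{1\}$ | $\{1,2\}$ | $\emptyset$ |
| 0 | $\emptyset$ | $\{1,3\}$ | $T_3>0$ | $\{1,3\}$ | $\{1\}$ | $\{1\}$ |
| 1 | $\{1\}$ | $\{1,2,3\}$ | $T_1<0$ | $\emptyset$ | $\{1\}$ | $\{1\}$ |
| 1 | $\{1\}$ | $\{1,2,3\}$ | $T_1>0$ | $\{1\}$ | $\{1,2\}$ | $\emptyset$ |

Table 1: A cell flips its bit exactly when its critical test is positive.

It remains to describe the first step, in which $X=P^{in}$ and all switches are on. A cell without starter has $V=V^{(1)}+\xi_0K_{\{1,2,3\}}^{-1}(1,1,1)^T$. We fix $\xi_0>0$ so small that Lemma 5.1 applies and that $V_2,V_3<0$. Since $V_1>0$, the next state of this cell is $\{1\}$.

For a cell with starter we fix a large threshold $z_0$. As $K^{-1}$ has positive entries, all components of $V$ are then negative in the first step, and the next state is $\emptyset$. We also take $z_0$ so large that $T_0<0$ at $P^0,\dots,P^5$ in all states $S\subset\{1,2,3\}$, so that node $0$ stays off. Both $\xi_0$ and $z_0$ can be chosen uniformly on the compact set (14).

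The first step is followed by stage $2$. By Table 1, at the first occurrence of stage $0$ a cell without starter holds the bit $0$, and a cell with starter holds the bit $1$.

### 5.3 The iteration count

We use the cells in pairs which hold opposite bits. The contribution of such a pair to (9) does not depend on which of its cells holds the bit $1$. Breaking this symmetry slightly makes $X$ an exactly affine function of the number whose binary digits are stored in the cells.

**Theorem 5.1** *Let $d\ge1$ and $\theta>0$. There is $c_0=c_0(d,\theta)>0$ with the following property. Let $N\ge3$, $h\le c_0\varepsilon$ and $\gamma\tau=\theta h^2$. Let $\bar{\mathbf u}$ be a layered state in which the bulk of each of the phases $1,2,3$ has thickness at least $150\varepsilon$. Then there is $\mathbf u^{old}:\mathcal J\to\boldsymbol G$ with $\|\mathbf u^{old}-\bar{\mathbf u}\|_\infty\le\gamma\tau/\varepsilon^2$ such that:*

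i) *All iterates of (PDAS) are uniquely defined, and the algorithm terminates with the solution $\mathbf u$ of the time step.*

ii) *The number of iterations exceeds $2^{c_0\varepsilon h^{-d}}$.*

iii) *All iterates, except possibly the last four, satisfy*
$$\|\mathbf u^k-\mathbf u\|_\infty\ \ge\ c_0\frac{\gamma\tau}{\varepsilon^2}\ \ge\ \frac{c_0}2\|\mathbf u^{old}-\mathbf u\|_\infty .$$

*Proof:* For small $c_0$ the conditions (2) hold. Let $n=\lfloor c_0\varepsilon h^{-d}\rfloor\ge1$. We use the ten films of Subsection 5.1, cells $C_1,\dots,C_n$ without starter, and cells $C_1',\dots,C_n'$ with starter. No bulk contains more than four films. For small $c_0$ a slab of thickness at least $10\varepsilon$ remains free in the bulk of phase $1$, and it has room for all cells. Lemma 2.1 gives $g\ge16\varepsilon$, hence $n\rho\le c_0/8$.

*Step 1: Stability.* The non-zero tests used in Subsections 5.1 and 5.2 are finitely many continuous functions on the compact set (14). They are therefore bounded away from zero. The cells change the matrix and the right hand side of the $2\times2$ system for $X$ by $O(n\rho)$, and this matrix is $\ge\frac1{60}\mathrm{Id}$.

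Below we change some thresholds and the source by $O(n\rho)$. Then $X=P^r+O(n\rho)$ in stage $r$, whatever the states of the cells are, and likewise in the first step. For small $c_0$ all those non-zero tests keep their signs. It remains to control the critical tests of the cells in stage $1$ and the test of $D_3$ in stage $0$.

*Step 2: The multipliers encode the bits.* For $\mathbf b\in\{0,1\}^n$ and $1\le i\le n+1$ put
$$y(\mathbf b)=\sum_{l=1}^n2^{-l}b_l,\qquad y_i=1-2^{1-i}-2^{-n-1}.$$
If $b_1=\dots=b_{i-1}=1$, then $y(\mathbf b)\ge1-2^{1-i}$. Otherwise $y(\mathbf b)\le1-2^{1-i}-2^{-n}$. Consequently $y(\mathbf b)\neq y_i$, and
$$y(\mathbf b)>y_i\iff b_1=\dots=b_{i-1}=1.\tag{17}$$
This is the familiar description of the carry in the von Neumann-Kakutani adding machine.

We say that the cells *store* $\mathbf b$ in stage $0$ or $1$ if, for all $i$, the cell $C_i$ is in the state of Table 1 for the bit $b_i$ and $C_i'$ is in the state for the bit $1-b_i$. Each pair then has one cell in each of the two states. Hence the matrices $Q_0,Q_1$ of the systems for $X$ in these two stages do not depend on $\mathbf b$. They do not depend on the thresholds either, and
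$$Q_0=\begin{pmatrix}a&0\\0&1+a\end{pmatrix}+O(n\rho),\qquad Q_1=\begin{pmatrix}3+a&-1\\-1&2+a\end{pmatrix}+O(n\rho).$$
For small $c_0$ we have
$$\nu_{31}\cdot Q_0^{-1}\zeta>0,\qquad\sigma\cdot Q_1^{-1}\zeta>0.\tag{18}$$
Indeed, without the error terms the first expression is $\frac12(\frac1a-\frac1{1+a})$, and the second is a positive multiple of $\frac72+a-\frac1{2(1-\eta)}>\frac52$.

We define
$$\xi=\tfrac23\rho^2Q_1^{-1}B^T(V^{(0)}-V^{(1)})=\tfrac23\rho^2U\,Q_1^{-1}\Big((1+\eta)\zeta+\frac\eta\alpha\sigma\Big).$$
Since $Q_1$ is symmetric and positive definite, (18) gives $\zeta\cdot\xi>0$ and $\sigma\cdot\xi>0$. Thus $B\xi$ has positive components. On the nodes $1,2,3$ we replace (16) by
$$\begin{aligned}\mathbf z&=B(P^1+y_i\xi)+(1+2^{-i}\rho)\,\mathbf z^\circ&&\text{for }C_i,\\\mathbf z&=B(P^1+y_i\xi)+\mathbf z^\circ&&\text{for }C_i'.\end{aligned}\tag{19}$$

Suppose that the cells store $\mathbf b$. By (8), the sum of the vectors $V$ of $C_i$ and $C_i'$ is an affine function of $X$ that does not depend on $\mathbf b$, plus $-2^{-i}\rho K_S^{-1}\mathbf z^\circ$, where $S$ is the state of $C_i$. In stage $1$ this extra term is $2^{-i}\rho V^{(b_i)}$. In stage $0$ it is $2^{-i}\rho b_i(\eta U,0,0)$. Inserting this into (9), we find that the solutions in the two stages satisfy the exact identities
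$$X_{[1]}(\mathbf b)=X_{[1]}(\mathbf 0)+y(\mathbf b)\,\xi,\qquad X_{[0]}(\mathbf b)=X_{[0]}(\mathbf 0)-\tfrac23\rho^2\eta U\,y(\mathbf b)\,Q_0^{-1}\zeta.\tag{20}$$

*Step 3: Adjusting the films.* We change $t_3$, $F_1$ and $t_5$ by $O(n\rho)$ so that
$$X_{[1]}(\mathbf 0)=P^1,\qquad\nu_{31}\cdot X_{[0]}(\mathbf 0)-t_3=c_*y_{n+1},\tag{21}$$
where $c_*:=\frac23\rho^2\eta U\,\nu_{31}\cdot Q_0^{-1}\zeta$ is positive by (18). This is done in three steps.

- The second component of (9) in stage $1$, with $X=P^1$ and $\mathbf b=\mathbf 0$, contains neither $F_1$ nor $t_5$. It determines $t_3=1+O(n\rho)$.
- In stage $0$ the films $D_3$ and $D_5$ are off, so $X_{[0]}(\mathbf 0)$ does not depend on $t_3$ or $t_5$. The number $\nu_{31}\cdot X_{[0]}(\mathbf 0)$ is affine in $F_1$, with slope $\frac1a+O(n\rho)$ and value $1+O(n\rho)$ at $F_1=a$. The second condition in (21) thus determines $F_1=a+O(n\rho)$.
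- The first component of (9) in stage $1$, again with $X=P^1$ and $\mathbf b=\mathbf 0$, now determines $t_5$ and changes it by $O(n\rho)$.

*Step 4: The critical tests.* By (20) and (21), the test of $D_3$ in stage $0$ equals $c_*(y_{n+1}-y(\mathbf b))$. By (17) it is negative for $\mathbf b=(1,\dots,1)$ and positive otherwise.

In stage $1$ consider $C_i$ or $C_i'$. Let $S$ be its state and $b$ its bit. By (8) and (19)-(21), its vector $V$ is a multiple of $V^{(b)}$ plus
$$(y(\mathbf b)-y_i)\,K_S^{-1}B\xi .$$
The critical node belongs to $S$. At this node $V^{(b)}$ vanishes and $K_S^{-1}B\xi$ is positive. So the critical test has the sign of $y(\mathbf b)-y_i$.

By Table 1 and (17), the cells $C_i$ and $C_i'$ both flip if $b_1=\dots=b_{i-1}=1$, and both keep their bits otherwise. Hence, for $\mathbf b\ne(1,\dots,1)$, the cells again store a bit vector after four steps, and the integer $\sum_i2^{i-1}b_i$ has increased by one.

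*Step 5: The run.* Stage $0$ is first reached for $k=3$, and then the cells store $\mathbf 0$. They store $(1,\dots,1)$ in stage $0$ for
$$k=3+4(2^n-1)=2^{n+2}-1.$$
Stage $4$ follows, and from $k=2^{n+2}+1$ on the films are in stage $5$. By Lemma 5.2 v), all cells are in the state $\{1\}$ after two more steps and remain there. Before stage $5$ the set of films that are on changes in every step. So the first index $k_*$ at which no switch changes satisfies
$$2^{n+2}+1\le k_*\le2^{n+2}+3 .$$

The thresholds, the source and all $X^k,V^k$ are bounded by a constant $M(d,\theta)$ which does not depend on the small number $c_0$. For $2c_0\le c_1(d,\theta,M)$, Lemma 3.1 provides $\mathbf u^{old}$ for which (PDAS) stops at $k_*$. When the algorithm stops, the sign conditions hold, so $\mathbf u^{k_*}=\mathbf u$. This proves i) and ii).

For $k\le k_*-4$ the point $X^k$ is within $O(n\rho)$ of one of $P^{in},P^0,\dots,P^3$, whereas $X^{k_*}=O(n\rho)$. Thus $|X^k-X^{k_*}|_\infty\ge\frac15$. Lemma 2.1 gives
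$$\max\omega_{\Gamma_i}\ge1-\frac{2}{\pi-1/2}>\frac15.$$
By (10) we obtain $\|\mathbf u^k-\mathbf u\|_\infty\ge c_1\kappa/50$. Lemma 3.1 also gives $\|\mathbf u^{old}-\mathbf u\|_\infty\le2\kappa$. This proves iii) for $c_0\le c_1/50$. □

**Remark 5.1**

*i) A terminating run never returns to earlier active sets, so it has at most $2^{N|\mathcal J|}$ iterations. Fix $d,N,\gamma,\theta$ and a sufficiently small $\varepsilon$. By Theorem 5.1, the logarithm of the length of the longest terminating run is then of the exact order $h^{-d}$ as $h\to0$.*

*ii) The ratio $\theta$ may be arbitrarily small. Hence the lower bound persists under the time step restriction of the explicit scheme, where $L$ is close to the identity. By part iii) of the theorem, the count is also exponential if the iteration is only required to reduce the error $\|\mathbf u^{old}-\mathbf u\|_\infty$ by a sufficiently small, mesh independent factor.*

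*iii) Theorem 5.1 is a statement about exact arithmetic, since (19) uses of the order of $n$ binary digits. The cycle of Theorem 4.1 needs no such tuning.*

*iv) Our data depend on $h$ and $\tau$ and are prescribed as initial data. We do not claim that they arise in the evolution of a fixed smooth function. In particular the results do not contradict the averages in [3, Table 1], which were computed for one configuration without volume constraints. The construction uses three phases, and we do not decide the case $N=2$.*

## References

[1] Allen, S.M. and Cahn, J.W., *A microscopic theory for antiphase boundary motion and its application to antiphase domain coarsening*, Acta Metall. 27 (1979), 1085–1095.

[2] Ben Gharbia, I. and Gilbert, J.Ch., *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program. 134 (2012), 349–364.

[3] Blank, L., Garcke, H., Sarbu, L. and Styles, V., *Non-local Allen-Cahn systems: Analysis and a primal dual active set method*, Preprint 02/2011, Universität Regensburg.

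[4] Curtis, F.E., Han, Z. and Robinson, D.P., *A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization*, Comput. Optim. Appl. 60 (2015), 311–341.

[5] Fearnley, J., *Exponential lower bounds for policy iteration*, Proceedings of ICALP 2010, Lecture Notes in Comput. Sci. 6199, 551–562.

[6] Fearnley, J. and Savani, R., *The complexity of the simplex method*, arXiv:1404.0605 (2014).

[7] Friedmann, O., *An exponential lower bound for the parity game strategy improvement algorithm as we know it*, Proceedings of LICS 2009, 145–156.

[8] Hintermüller, M., Ito, K. and Kunisch, K., *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. 13 (2002), 865–888.

[9] Kay, D. and Styles, V., *Preconditioning nonlocal multi-phase flow*, arXiv:2003.00242 (2020).

[10] Papadopoulos, I.P.A. and Hintermüller, M., *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622 (2026).
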